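\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Error Exponents for Two-Phase Multiple Classification: A Sharp Threshold on the Length of the Second Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$-ary classification with training sequences of length $\alpha n$, where a test decides after either $n$ or $kn$ testing samples. Zhou, Diao and Bai gave an achievability bound for such two-phase tests. Their bound stays below the generalized Jensen--Shannon (GJS) exponent of sequential classification, and its thresholds must be matched to the unknown distributions. We characterize the achievable error and excess-length exponents for all $(M,\alpha,k)$, with a converse that covers every sequential test truncated at $kn$. We then show that, on any alphabet with at least three letters, one test attains the GJS exponent for all generating distributions if and only if $k\ge k^*(\alpha)$. The threshold depends on neither $M$ nor the alphabet. It is infinite for $\alpha\le1$, equals $4\alpha/(\alpha-1)$ precisely when $1<\alpha\le2+\sqrt5$, and grows as $\log\alpha+1+o(1)$. Below the threshold, we find the largest attainable fraction of the GJS exponent, which is $k(1+\alpha)/(2k+4\alpha)$ when $1\le\alpha\le2+\sqrt5$. From the threshold on, one test strictly exceeds the GJS exponent everywhere and enters its second phase with exponentially small probability. Finally, the R\'enyi exponent, which is the limit for tests of mean length $n$, is attained under an explicit distribution-dependent condition on $k$, but no finite $k$ attains it for all distributions.
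\end{abstract}

\section{Introduction}
When two known distributions are tested with a fixed number of samples, one error exponent can be raised only by lowering the other~\cite{blahut}. The sequential probability ratio test removes this tradeoff~\cite{wald}, at the price of an unbounded sample size and a stopping decision after every sample. Lalitha and Javidi~\cite{lalitha} showed that two decision times $n$ and $kn$ suffice to approach the sequential exponents, and they characterized the tradeoff with the exponent $\gamma$ of the probability of using the later time.

In statistical classification, formulated by Gutman~\cite{gutman}, the distributions are unknown and each is represented by a training sequence. Haghifam, Tan and Khisti~\cite{haghifam} introduced a sequential version. For two classes, Hsu, Li and Wang~\cite{hsu} showed that the optimal sequential exponent is a generalized Jensen--Shannon (GJS) divergence under a universal constraint on the error probability, and a larger R\'enyi divergence under a universal constraint on the mean stopping time. Zhou, Diao and Bai~\cite{zdb} proposed a two-phase test for $M$ classes and gave a lower bound on its exponents. That bound is below the GJS exponent whenever $\gamma>0$, the admissible thresholds depend on the unknown distributions, and a converse in terms of $(k,\gamma)$ was left open. Li and Wang~\cite{liwang} later obtained tight results for two classes under a mean stopping time constraint. They use a universal two-phase test whose second decision time is $n^2$.

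These results do not say how long the second phase has to be. Is there a constant $k$ for which a single two-phase test matches the sequential exponent for all distributions, and if so, what is the smallest one? This paper answers both questions.

\subsection{Main Contributions}
Theorem~\ref{thm:region} determines which error exponents, viewed as functions of the unknown distributions, are achievable with at most $kn$ testing samples. For each achievable choice it gives a two-phase test whose excess-length exponent is optimal at every tuple of distributions. This supplies the converse missing from~\cite{zdb}.

Our main result, Theorem~\ref{thm:main}, gives the largest fraction of the GJS exponent that one test can guarantee for all distributions. The problem reduces to an inequality in four real variables, which we solve in closed form for $1\le\alpha\le2+\sqrt5$. For example, when $\alpha=3$, a second decision time of $6n$ is necessary and sufficient for the full GJS exponent, whatever the alphabet and the number of classes.

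Theorem~\ref{thm:beyond} shows that the same $k$ already permits exponents strictly above the GJS exponent. It also gives a condition under which the R\'enyi exponent is attained exactly. For $\alpha>1$, this reaches the R\'enyi exponent on the class of distributions in~\cite{liwang} with $O(n)$ samples in place of $n^2$, and for any $M$.

\subsection{Other Related Works}
Asking for the largest universally achievable fraction of an exponent is the competitive minimax approach of Feder and Merhav~\cite{feder}; see~\cite{huleihel} for its use in erasure decoding. Our scoring function, a divergence minus a required exponent, follows Levitan and Merhav~\cite{levitan} and Li and Wang~\cite{liwang}. The type-class argument for Theorem~\ref{thm:region} is in the spirit of Tuncel~\cite{tuncel} and~\cite{lalitha}, and the R\'enyi upper bound is that of~\cite{hsu}. The new ingredients are the reduction to a scalar inequality and the solution of that inequality. Other work treats second-order asymptotics~\cite{ztm}, classification with one known distribution~\cite{boroumand}, sequential outlier detection~\cite{diao} and sequence matching~\cite{zhou26}.

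\subsection*{Notation}
Logarithms are natural and $[M]=\{1,\ldots,M\}$. The alphabet $\calX$ is finite with $|\calX|\ge2$, and $\calP(\calX)$ is its probability simplex. We write $D$ for relative entropy, $H$ for entropy and $\hat T_{x^n}$ for the type of $x^n$. A function $f$ of two nonnegative numbers is extended to distributions by $f(P,Q):=\sum_xf(P(x),Q(x))$. For a function $f$ of two distributions and a tuple $\bP=(P_1,\ldots,P_M)$, we put
\begin{equation}\label{eq:fj}
f_j(\bP):=\min_{i\ne j}f(P_j,P_i).
\end{equation}

\section{Problem Formulation and Existing Results}
\subsection{Problem Formulation}
Fix $M\ge2$, $\alpha>0$ and $k\ge1$. Let $\calD$ be the set of $M$-tuples of pairwise distinct distributions with full support. For an unknown $\bP\in\calD$, we observe training sequences $X_1^N,\ldots,X_M^N$, where $N=\lceil\alpha n\rceil$ and $X_i^N$ is i.i.d.\ from $P_i$. Under hypothesis $\rmH_j$, the testing samples $Y_1,Y_2,\ldots$ are i.i.d.\ from $P_j$. All sequences are independent, and $\bbP_j$ denotes their joint law.

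A test $\Phi$ specifies, for each $n$, a stopping time $\tau$ for the testing sequence and a decision based on the training sequences and $Y^\tau$. Randomization is allowed. Let $\beta_j(\Phi|\bP)$ be the error probability under $\rmH_j$. The error exponent and the excess-length exponent are
\begin{equation}
E_j(\Phi|\bP):=\liminf_{n\to\infty}\frac{-\log\beta_j(\Phi|\bP)}{n},\qquad
\Gamma_j(\Phi|\bP):=\liminf_{n\to\infty}\frac{-\log\bbP_j\{\tau>n\}}{n}.
\end{equation}
A test is \emph{$k$-truncated} if $\tau\le\lceil kn\rceil$ and \emph{two-phase} if $\tau\in\{n,\lceil kn\rceil\}$. It satisfies the \emph{mean constraint} if $\limsup_n\bbE_j[\tau]/n\le1$ for all $(j,\bP)$. A two-phase test with $\bbP_j\{\tau>n\}\to0$ has $\bbE_j[\tau]/n\to1$, so our normalization then agrees with that of~\cite{zdb}.

A \emph{requirement} $e$ is a family of arbitrary functions $e_j:\calD\to[0,\infty)$, $j\in[M]$. A test \emph{meets} $e$ if $E_j(\Phi|\bP)\ge e_j(\bP)$ for all $(j,\bP)$. By \eqref{eq:fj}, every divergence defines a requirement.

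\subsection{Sequential Benchmarks}
Let $w:=\alpha/(1+\alpha)$. For $p,q\ge0$, define the continuous functions
\begin{align}
g(p,q)&:=\alpha p\log\frac{p}{wp+(1-w)q}+q\log\frac{q}{wp+(1-w)q},\\
u(p,q)&:=p+\alpha q-(1+\alpha)p^{1-w}q^w,\qquad h(p,q):=(\sqrt p-\sqrt q)^2,
\end{align}
each homogeneous of degree one. Then $g(P,Q)$ is the divergence $\mathrm{GJS}(P,Q,\alpha)$ of~\cite{ztm,zdb}. We also use the R\'enyi divergences of orders $w$ and $1/2$:
\begin{align}
R(P,Q)&:=\min_V\big[D(V\|P)+\alpha D(V\|Q)\big]=-(1+\alpha)\log\Big(1-\frac{u(P,Q)}{1+\alpha}\Big),\label{eq:R}\\
B(P,Q)&:=\min_V\big[D(V\|P)+D(V\|Q)\big]=-2\log\Big(1-\frac{h(P,Q)}2\Big).\label{eq:B}
\end{align}
The minimizer in \eqref{eq:B} is proportional to $\sqrt{PQ}$. We call $g_j(\bP)$ the \emph{GJS exponent}\footnote{This order of arguments is the one that limits the two-phase test of~\cite{zdb}, as shown below. In \cite[Theorem~2]{zdb}, a common error level is fixed and the mean stopping time varies with the hypothesis, which interchanges the arguments. The Bayesian value $\min_jg_j(\bP)$ is the same in both conventions.} and $R_j(\bP)$ the \emph{R\'enyi exponent}.

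At $p=1$, the functions $g,u,h$ and their first derivatives in $q$ vanish at $q=1$. Their second derivatives in $q$ are $w/(q(w+(1-w)q))$, $wq^{w-2}$ and $q^{-3/2}/2$. Since $w+(1-w)q>q^{1-w}$ for $q\neq1$, we obtain
\begin{equation}\label{eq:order}
g(P,Q)<u(P,Q)<R(P,Q)\quad\text{and}\quad h(P,Q)<B(P,Q)\qquad\text{for }P\ne Q.
\end{equation}
The inequality $g\le R$ was noted in~\cite{hsu}. The same derivatives show that, as $P-Q\to0$ with all masses bounded away from zero,
\begin{equation}\label{eq:local}
B/h\to1,\qquad g/h\to2w,\qquad R/h\to2w.
\end{equation}

\subsection{The Two-Phase Test of Zhou, Diao and Bai}\label{sec:old}
For $t\in\{1,k\}$ and $\bQ=(Q_0,Q_1,\ldots,Q_M)\in\calP(\calX)^{M+1}$, let
\begin{equation}
I_j^{(t)}(\bQ|\bP):=tD(Q_0\|P_j)+\alpha\sum_{i=1}^MD(Q_i\|P_i).
\end{equation}
This is the rate function under $\rmH_j$ of $\hat\bQ^{(t)}:=(\hat T_{Y^{\lceil tn\rceil}},\hat T_{X_1^N},\ldots,\hat T_{X_M^N})$.

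The test of~\cite{zdb} continues past time $n$ if a class $i$ other than the nearest one has $g(\hat T_{X_i^N},\hat T_{Y^n})<\lambda_i$. On stopping, it outputs the class nearest in $g$. Let $F_j$ be the minimum of $I_j^{(1)}(\bQ|\bP)$ subject to $g(Q_i,Q_0)\le\lambda_i$ for at least two $i$. Let $L_j$ be the infimum of $I_j^{(k)}(\bQ|\bP)$ subject to $g(Q_i,Q_0)<g(Q_j,Q_0)$ for some $i$. Then \cite[Theorem~3]{zdb} states that
\begin{equation}\label{eq:old}
E_j\ge\min\{\lambda_j,L_j+\gamma\}\qquad\text{whenever }\min_lF_l\ge\gamma.
\end{equation}
If $\lambda_j\ge g(P_j,P_i)$ for some $i\ne j$, then $F_i=0$. Hence, for $\gamma>0$, the right side of \eqref{eq:old} is at most $\lambda_j<g_j(\bP)$. Moreover, no positive threshold is admissible for all $\bP$.

The summand $\gamma$ in \eqref{eq:old} comes from multiplying the probabilities of two dependent events, and it should be removed. Indeed, if the testing samples of both phases have type close to the same $Q_0$, the nearest class is wrong at both decision times for any $\bQ$ feasible for $L_j$. Thus $E_j\le L_j$. Next take $Q_0=P_j$, $Q_j\propto\sqrt{P_iP_j}$, $Q_i=(1-s)Q_j+sP_j$ and $Q_l=P_l$ otherwise. This point is feasible by convexity of $g$, and $s\downarrow0$ gives $L_j\le\alpha B(P_j,P_i)$ for every $k$. For $M=2$, $\alpha<1$ and $P_1$ close to $P_2$, \eqref{eq:local} lets us choose $\lambda_1=\lambda_2$ strictly between $\alpha B(P_1,P_2)$ and $\min_jg_j(\bP)$. Then $\gamma=\min_lF_l>0$ and \eqref{eq:old} fails. The argument of~\cite{zdb} does prove $E_j\ge\min\{\lambda_j,L_j\}$. Our comparisons use only $\lambda_j<g_j(\bP)$, so they apply to either form.

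\section{Main Results}
\subsection{Our Two-Phase Test}
Given a requirement $e$ and $t\in\{1,k\}$, define the scores and the \emph{conflict set}
\begin{align}
S_j^{(t)}(\bQ)&:=\inf_{\bP\in\calD}\big[I_j^{(t)}(\bQ|\bP)-e_j(\bP)\big],\\
\calC_t(e)&:=\big\{\bQ:\ S_j^{(t)}(\bQ)<0\text{ for at least two }j\in[M]\big\}.
\end{align}
A negative score for $j$ means that rejecting $\rmH_j$ at $\bQ$ would violate the requirement for some $\bP$. Our test $\Phi_e$ has stopping time
\begin{equation}
\tau=\begin{cases}n&\text{if }S_j^{(1)}(\hat\bQ^{(1)})<-n^{-1/4}\text{ for at most one }j,\\
\lceil kn\rceil&\text{otherwise.}\end{cases}
\end{equation}
It outputs a minimizer of $S_j^{(1)}(\hat\bQ^{(1)})$ in the first case and a minimizer of $S_j^{(k)}(\hat\bQ^{(k)})$ in the second. The test depends on the function $e$ but not on the true distributions, and it has no final reject option.

\subsection{Main Results and Discussions}
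\begin{theorem}\label{thm:region}
A $k$-truncated test meeting $e$ exists if and only if $\calC_k(e)=\emptyset$. In that case $\Phi_e$ meets $e$, and every test $\Phi$ that meets $e$ satisfies, for all $(j,\bP)$,
\begin{equation}\label{eq:gamma}
\Gamma_j(\Phi|\bP)\le\Gamma_j(\Phi_e|\bP)=\inf_{\bQ\in\calC_1(e)}I_j^{(1)}(\bQ|\bP),
\end{equation}
where $\inf\emptyset=\infty$.
\end{theorem}
The proof is in Section~\ref{sec:pregion}. Thus $k$ determines which error exponents are possible, while the best excess-length exponent for a possible requirement does not depend on $k$. Further decision times are of no help. In particular, any error and excess-length exponents achieved by the test of~\cite{zdb} are achieved by some $\Phi_e$ with the same $k$.

The condition $\calC_k(e)=\emptyset$ involves all pairs of tuples in $\calD$. We shall reduce it to the scalar inequality
\begin{equation}\label{eq:star}
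f(p,q)+f(p',q')\le\alpha h(q,p')+\alpha h(q',p)+k\,h(p,p')\qquad\text{for all }p,q,p',q'\ge0.
\end{equation}
Let $\rho(\alpha,k)$ be the largest $\xi\in[0,1]$ for which $f=\xi g$ satisfies \eqref{eq:star}. Let $k^*(\alpha)$ be the smallest $k$ with $\rho(\alpha,k)=1$, or $\infty$ if there is none.

\begin{theorem}\label{thm:main}
Let $M\ge2$, $\alpha>0$, $k\ge1$ and $\xi>0$.
\begin{enumerate}
\item[(a)] If $\xi\le\rho(\alpha,k)$, then for all $j\in[M]$ and $\bP\in\calD$,
\begin{equation}
E_j(\Phi_{\xi g}|\bP)\ge\xi\min_{i\ne j}\mathrm{GJS}(P_j,P_i,\alpha)\qquad\text{and}\qquad\Gamma_j(\Phi_{\xi g}|\bP)>0.
\end{equation}
\item[(b)] Suppose that $|\calX|\ge3$ or $1\le\alpha\le2+\sqrt5$. If $\xi>\rho(\alpha,k)$, no $k$-truncated test satisfying the mean constraint meets $\xi g$.
\item[(c)] For $1\le\alpha\le2+\sqrt5$,
\begin{equation}\label{eq:rho}
\rho(\alpha,k)=\min\Big\{1,\frac{k(1+\alpha)}{2(k+2\alpha)}\Big\}.
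\end{equation}
\item[(d)] We have $k^*(\alpha)=\infty$ for $\alpha\le1$, and
\begin{equation}
k^*(\alpha)=\frac{4\alpha}{\alpha-1}\qquad\text{for }1<\alpha\le2+\sqrt5.
\end{equation}
For $\alpha>2+\sqrt5$ we have $\frac{4\alpha}{\alpha-1}<k^*(\alpha)<\infty$. As $\alpha\to\infty$, $k^*(\alpha)=\log\alpha+1+o(1)$.
\end{enumerate}
\end{theorem}
The proof occupies Sections~\ref{sec:lemmas}--\ref{sec:pmain}. Three comments are in order.

First, for $k\ge k^*(\alpha)$, the single test $\Phi_g$ exceeds the bound \eqref{eq:old} at every $\bP$ and for every $\gamma>0$, even if the thresholds in \eqref{eq:old} are chosen with knowledge of $\bP$. The bound \eqref{eq:old} can approach $g_j(\bP)$ only as $\gamma\to0$. In contrast, $\Phi_g$ attains $g_j(\bP)$ with a positive excess-length exponent, which is the best possible by \eqref{eq:gamma}.

Second, \eqref{eq:rho} measures the value of the second phase. A fixed-length test ($k=1$) can guarantee only the fraction $(1+\alpha)/(2+4\alpha)\le1/3$. A two-phase test with the same asymptotic mean length can guarantee the whole exponent when $\alpha>1$.

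Third, $k^*$ is not monotone. For $\alpha\le2+\sqrt5$, the hardest instances are pairs of nearly equal distributions, and more training helps. For large $\alpha$, the hardest instances have rare letters with large likelihood ratios, on which the benchmark itself grows like $\log\alpha$. For every $\alpha>1$, \eqref{eq:kstar} below gives $k^*(\alpha)$ as a supremum over one real variable.

We next go beyond the GJS exponent. For $\alpha>1$, $k\ge k^*=k^*(\alpha)$ and $P,Q$ of full support, define
\begin{align}
\varphi(p,v)&:=\sup_{q\ge0}\big[g(p,q)-\alpha h(q,v)\big],\\
C(P,Q)&:=\min_{V\in\calP(\calX)}\Big[\alpha B(V,Q)+\frac{k-k^*}2B(P,V)+\varphi(P,V)\Big],\label{eq:C}\\
\Delta(P,Q)&:=\frac{2\alpha^2\big(\exp B(P,Q)-1\big)}{\alpha B(P,Q)-R(P,Q)}\qquad(P\ne Q).
\end{align}
The minimum in \eqref{eq:C} exists by lower semicontinuity. The last denominator is positive, as one sees by inserting the minimizer of \eqref{eq:B} into \eqref{eq:R}.

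\begin{theorem}\label{thm:beyond}
In (a) and (b), let $\alpha>1$ and $k\ge k^*(\alpha)$.
\begin{enumerate}
\item[(a)] For $e=\min\{u,C\}$, we have $E_j(\Phi_e|\bP)>g_j(\bP)$ and $\Gamma_j(\Phi_e|\bP)>0$ for all $(j,\bP)$.
\item[(b)] For $e=\min\{R,C\}$, the test $\Phi_e$ satisfies the mean constraint and $E_j(\Phi_e|\bP)>g_j(\bP)$ for all $(j,\bP)$. Moreover,
\begin{equation}\label{eq:kcond}
E_j(\Phi_e|\bP)=R_j(\bP)\qquad\text{whenever }k\ge k^*(\alpha)+\max_{i\ne j}\Delta(P_j,P_i).
\end{equation}
\item[(c)] Let $\alpha>0$. Any test, truncated or not, that satisfies the mean constraint and has vanishing error probabilities on $\calD$ obeys $E_j\le R_j$. If $|\calX|\ge3$, there is no finite $k$ for which a $k$-truncated test meets $R$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pbeyond}. There is no conflict with the GJS converses of~\cite{hsu,zdb}. Those concern tests whose error probability is small uniformly in $\bP$, which is impossible with a bounded sample size.

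\subsection{Numerical Example}
Let $\alpha=3$, so that $k^*=6$. The optimal fractions for $k=1,2,3,6$ are $2/7$, $1/2$, $2/3$ and $1$. Consider $P_1=[0.9,0.1]$ and $P_2=[0.2,0.8]$, a pair used in~\cite{lalitha,zdb}. Here $(g_1,g_2)\approx(0.877,0.820)$, and \eqref{eq:old} stays below these values for all $k$ and $\gamma>0$. The test of Theorem~\ref{thm:beyond}(a) exceeds both with $k=6$. Since $B(P_1,P_2)=\log2$, condition \eqref{eq:kcond} holds with $k=24$. The test of Theorem~\ref{thm:beyond}(b) then attains the optimal pair $(R_1,R_2)\approx(1.061,0.963)$.

\section{Specializations}
\subsection{Distributions Bounded Away from Zero}
Li and Wang~\cite{liwang} study two classes whose masses are all at least some $p_0>0$. On this family, with the mean constraint in our asymptotic form, a second phase of linear length is enough.
\begin{corollary}
For $\alpha>1$ and $p_0>0$, there is a finite $k$, independent of $M$, such that the test of Theorem~\ref{thm:beyond}(b) has $E_j=R_j$ for all $j$ and all $\bP\in\calD$ with masses at least $p_0$.
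\end{corollary}
\begin{proof}
On the compact set of such pairs $(P,Q)$, the function $\Delta$ is continuous off the diagonal. By \eqref{eq:local}, it tends to $2\alpha^2/(\alpha-2w)<\infty$ at the diagonal. Hence it is bounded, and \eqref{eq:kcond} applies.
\end{proof}

\subsection{Hypothesis Testing}
Suppose that $\bP$ is known, so the training sequences act only as independent randomness. Apply Theorem~\ref{thm:region} to a requirement that vanishes away from $\bP$. It then suffices to consider $Q_i=P_i$ for $i\in[M]$, which gives the following $M$-ary form of the region in~\cite{lalitha}. Error exponents $(e_1,\ldots,e_M)$ and excess-length exponent $\gamma$ are achievable by a $k$-truncated test if and only if
\begin{itemize}
\item no $Q$ satisfies $kD(Q\|P_j)<e_j$ for two values of $j$, and
\item no $Q$ with $\min_lD(Q\|P_l)<\gamma$ satisfies $D(Q\|P_j)<e_j$ for two values of $j$.
\end{itemize}

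\section{Proofs of the Main Results}
\subsection{Proof of Theorem~\ref{thm:region}}\label{sec:pregion}
\subsubsection{Achievability}
The method of types~\cite{ck} gives, for $t\in\{1,k\}$ and real $a$,
\begin{equation}\label{eq:types}
\bbP_j\big\{I_j^{(t)}(\hat\bQ^{(t)}|\bP)\ge a\big\}\le(N+1)^{M|\calX|}(\lceil tn\rceil+1)^{|\calX|}\exp(-na).
\end{equation}
Assume $\calC_k(e)=\emptyset$. If $\Phi_e$ errs under $\rmH_j$, some other class has a score no larger than that of $j$. In the first phase this forces $S_j^{(1)}\ge-n^{-1/4}$, so $I_j^{(1)}(\hat\bQ^{(1)}|\bP)\ge e_j(\bP)-n^{-1/4}$. In the second phase it forces $S_j^{(k)}\ge0$, so $I_j^{(k)}(\hat\bQ^{(k)}|\bP)\ge e_j(\bP)$. By \eqref{eq:types}, $\Phi_e$ meets $e$. Also, $\tau>n$ implies $\hat\bQ^{(1)}\in\calC_1(e)$, so $\Gamma_j(\Phi_e|\bP)$ is at least the infimum in \eqref{eq:gamma}.

\subsubsection{Converse}
Let $\Phi$ meet $e$ and let $\bQ\in\calC_t(e)$. There are $j_1\ne j_2$ and $\bP_1,\bP_2\in\calD$ with $I_{j_s}^{(t)}(\bQ|\bP_s)<e_{j_s}(\bP_s)$ for $s=1,2$. Choose tuples of types $\bQ_n\to\bQ$, and let $A_n:=\{\hat\bQ^{(t)}=\bQ_n\}$. Since all distributions in $\calD$ have full support, for every $(j,\bP)$,
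\begin{equation}\label{eq:An}
\bbP_j(A_n)=\exp\big(-nI_j^{(t)}(\bQ|\bP)+o(n)\big).
\end{equation}
Given $A_n$, the data up to time $\lceil tn\rceil$ are uniform on a product of type classes, whatever $(j,\bP)$ is. So the conditional probability of stopping by that time with a decision other than $j_s$ may be computed under $(j_s,\bP_s)$. It is at most $\beta_{j_s}(\Phi|\bP_s)/\bbP_{j_s}(A_n)$, which tends to zero. Every decision differs from $j_1$ or from $j_2$, and hence
\[
\Pr\{\tau\le\lceil tn\rceil\mid A_n\}\to0.
\]
For $t=k$, this is impossible if $\Phi$ is $k$-truncated. For $t=1$, it combines with \eqref{eq:An} to give $\Gamma_j(\Phi|\bP)\le I_j^{(1)}(\bQ|\bP)$. \hfill$\square$

\subsection{Analysis of the Two Phases}\label{sec:lemmas}
\begin{lemma}[First phase]\label{lem:first}
If $e\le u$, then $\Gamma_j(\Phi_e|\bP)>0$ for all $(j,\bP)$. If $e\le R$, then $\Phi_e$ has $\bbP_j\{\tau>n\}\to0$ for all $(j,\bP)$.
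\end{lemma}
\begin{proof}
Fix $(j,\bP)$ and $i\ne j$, and put $\bQ^0:=(P_j,P_1,\ldots,P_M)$. If $e\le u$, then
\[
S_i^{(1)}(\bQ)\ge\psi(\bQ):=\min_{V,V'\in\calP(\calX)}\big[\alpha D(Q_i\|V)+D(Q_0\|V)+\alpha D(Q_j\|V')-u(V,V')\big].
\]
The bracket is jointly lower semicontinuous on a compact set. Thus the minimum is attained and $\psi$ is lower semicontinuous. Let $\bQ=\bQ^0$. If $V\ne V'$, the bracket is at least $R(V,V')-u(V,V')>0$. If $V=V'$, it is at least $\alpha D(P_i\|V)+D(P_j\|V)>0$. Hence all scores other than that of $j$ are positive on a neighborhood of $\bQ^0$. Outside this neighborhood, $I_j^{(1)}(\cdot|\bP)$ is bounded away from zero, and \eqref{eq:types} gives $\Gamma_j>0$.

Now let $e\le R$. For $\bQ$ near $\bQ^0$, the vector $\tilde Q:=Q_i+(Q_0-Q_j)/\alpha$ is a distribution. Using $R(V,V')\le D(Q_j\|V)+\alpha D(Q_j\|V')$, and taking infima over $V$ of full support, we get
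\begin{align*}
S_i^{(1)}(\bQ)&\ge\inf_V\big[\alpha D(Q_i\|V)+D(Q_0\|V)-D(Q_j\|V)\big]\\
&=\inf_V\alpha D(\tilde Q\|V)+\alpha\big[H(\tilde Q)-H(Q_i)\big]+H(Q_j)-H(Q_0).
\end{align*}
Entropy is Lipschitz near distributions of full support, so near $\bQ^0$ this is at least $-K\|Q_0-Q_j\|_1$ for a constant $K$. Under $\rmH_j$, the difference $\hat\bQ^{(1)}-\bQ^0$ is $O(n^{-1/2})$ in probability. Therefore $\bbP_j\{S_i^{(1)}(\hat\bQ^{(1)})<-n^{-1/4}\}\to0$ for each $i\ne j$.
\end{proof}

\begin{lemma}[Second phase]\label{lem:second}
Let $f=u$, or $f=\xi g$ with $\xi>0$.
\begin{enumerate}
\item[(i)] If $f$ satisfies \eqref{eq:star}, then $\calC_k(f)=\emptyset$.
\item[(ii)] If $|\calX|\ge3$ and $\calC_k(f)=\emptyset$, then $f$ satisfies \eqref{eq:star}.
\item[(iii)] On any alphabet, $\calC_k(\xi g)=\emptyset$ implies $\xi\le\xi_0:=\frac{k(1+\alpha)}{2(k+2\alpha)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
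For any requirement $e$, a point of $\calC_k(e)$ has witnesses $(j,\bP)$ and $(i,\bP')$ with $i\ne j$. Adding the two strict inequalities and using \eqref{eq:B} gives
\begin{equation}\label{eq:sum}
e_j(\bP)+e_i(\bP')>\alpha B(P_i,P_i')+\alpha B(P_j',P_j)+kB(P_j,P_i').
\end{equation}
Apply \eqref{eq:star} to $(p,q,p',q')=(P_j(x),P_i(x),P_i'(x),P_j'(x))$ and sum over $x$. Since $h\le B$, the result contradicts \eqref{eq:sum} for $e=f$. This proves (i).

For (ii) and (iii), fix two letters $a,b$, and let $\bar P$ denote $P$ with the masses of $a$ and $b$ exchanged. Consider
\[
\bP=(P_1,P_2,P_3,\ldots,P_M),\qquad\bP'=(\bar P_2,\bar P_1,P_3,\ldots,P_M).
\]
Take $Q_0\propto\sqrt{P_1\bar P_1}$, $Q_1\propto\sqrt{P_1\bar P_2}$, $Q_2=\bar Q_1$ and $Q_l=P_l$ for $l\ge3$. By symmetry,
\[
I_1^{(k)}(\bQ|\bP)=I_2^{(k)}(\bQ|\bP')=\alpha B(P_1,\bar P_2)+\tfrac k2B(P_1,\bar P_1).
\]
Below, $P_1\ne P_2$ tend to a common limit $U=\bar U$ as $\delta\downarrow0$. We fix $P_3,\ldots,P_M$ of full support, distinct from each other and from $U$. For small $\delta$, both tuples then lie in $\calD$, and $f_1(\bP)=f_2(\bP')=f(P_1,P_2)$. So $\calC_k(f)=\emptyset$ implies
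\begin{equation}\label{eq:mirror}
f(P_1,P_2)\le\alpha B(P_1,\bar P_2)+\tfrac k2B(P_1,\bar P_1).
\end{equation}

For (ii), by continuity we may assume that $p,q,p',q'>0$ and $p\ne q$. Give $(a,b)$ the masses $(\delta p,\delta p')$ under $P_1$ and $(\delta q,\delta q')$ under $P_2$, and spread the remaining mass uniformly over the other letters. The left side of \eqref{eq:mirror} is at least $\delta[f(p,q)+f(p',q')]$. The right side is $\delta$ times the right side of \eqref{eq:star}, plus $O(\delta^2)$. Divide by $\delta$ and let $\delta\downarrow0$.

For (iii), let $U$ be uniform, let $v=\mathbf 1_a-\mathbf 1_b$, and put $P_1=U+\delta v/k$ and $P_2=U-\delta(1/k+1/\alpha)v$. As $s,s'\to0$, we have $h(U+sv,U+s'v)\sim|\calX|(s-s')^2/2$. By \eqref{eq:local}, inequality \eqref{eq:mirror} becomes in the limit
\[
2w\xi\Big(\frac2k+\frac1\alpha\Big)^2\le\frac1\alpha+\frac2k,
\]
which is $\xi\le\xi_0$.
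\end{proof}

\subsection{The Scalar Inequality}\label{sec:scalar}
In this subsection $\alpha>1$, $\xi\in(0,1]$, $\eps:=1/\alpha$ and $Z:=1+\eps-2\xi\eps>0$. For $r>0$, let
\begin{equation}\label{eq:omega}
\omega(r):=\sup_{z\ge0}\Big[g(1,z^2)-\frac\alpha\xi(z-\sqrt r)^2\Big],\qquad W(r):=\omega(r)+r\omega(1/r).
\end{equation}
Maximize over $q$ and $q'$ in \eqref{eq:star}, and use homogeneity with $r=p'/p$. The cases with $pp'=0$ follow by continuity. Thus
\begin{equation}\label{eq:equiv}
\xi g\text{ satisfies \eqref{eq:star}}\iff W(r)\le\frac k\xi(\sqrt r-1)^2\quad\text{for all }r>0.
\end{equation}
In particular, with $\xi=1$,
\begin{equation}\label{eq:kstar}
k^*(\alpha)=\sup_{r\ne1}\frac{W(r)}{(\sqrt r-1)^2}.
\end{equation}

We first compute $W''$. For $z>0$, define
\[
\ell(z):=\log\frac{(1+\eps)z^2}{1+\eps z^2},\qquad y(z):=z\big(1-\xi\eps\ell(z)\big),\qquad\Lambda(z):=(1+\eps z^2)\big(1-\xi\eps\ell(z)\big)-2\xi\eps.
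\]
Then $\ell'=2/(z(1+\eps z^2))$ and $y'=\Lambda/(1+\eps z^2)$. The identity $(1+\eps z^2)(\mathrm e^\ell-1)=z^2-1$ gives
\begin{equation}\label{eq:Lambda}
\Lambda=(1-\xi)(1+\eps z^2)+\xi\big[1-\eps+\eps(1+\eps z^2)(\mathrm e^\ell-1-\ell)\big]>0,\qquad\Lambda(1)=Z.
\end{equation}
Also $\ell<\bar\ell:=\log(1+\alpha)<\alpha$. Hence $y$ is an increasing diffeomorphism of $(0,\infty)$ with $y(1)=1$.

Since $\frac{d}{dz}g(1,z^2)=2z\ell(z)$, the bracket in \eqref{eq:omega} has derivative $(2\alpha/\xi)(\sqrt r-y(z))$. It is therefore maximized at the solution $z$ of $y(z)=\sqrt r$. Differentiating along this solution gives
\begin{equation}\label{eq:omega2}
\omega'(r)=\frac{\ell(z)}{1-\xi\eps\ell(z)},\qquad\omega''(r)=r^{-3/2}c(z),\qquad\text{where }c(z):=\frac z{\Lambda(z)}.
\end{equation}
Both $\omega$ and $W$ vanish at $r=1$, as do their first derivatives. If $\tilde z$ is defined by $y(z)y(\tilde z)=1$, then
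\begin{equation}\label{eq:W2}
W''(r)=r^{-3/2}\big[c(z)+c(\tilde z)\big],\qquad\text{while}\qquad\frac{d^2}{dr^2}(\sqrt r-1)^2=\frac12r^{-3/2}.
\end{equation}

\begin{lemma}\label{lem:key}
If $1<\alpha\le2+\sqrt5$, then $W(r)\le(4/Z)(\sqrt r-1)^2$ for all $r>0$. If $\alpha>2+\sqrt5$ and $\xi=1$, this inequality fails for $r$ slightly larger than $1$.
\end{lemma}
\begin{proof}
By \eqref{eq:W2}, the first claim follows once we show that $Z[c(z)+c(\tilde z)]\le2$. By symmetry, assume $z>1$.

\emph{Step 1: $\tilde z\le1/z$.} Put $s:=\ell(z)>0$ and $s':=-\ell(1/z)>0$. Then
\[
\frac1{\mathrm e^s-1}-\frac1{\mathrm e^{s'}-1}=\frac{1+\eps z^2}{z^2-1}-\frac{1+\eps}{z^2-1}=\eps,
\]
so $s<s'$. The function $\eta(t):=1/t-1/(\mathrm e^t-1)$ is decreasing, because $\eta'(t)=(2\sinh(t/2))^{-2}-t^{-2}<0$. Hence
\begin{equation}\label{eq:yy}
y(z)y(1/z)-1=\xi\eps ss'\Big(\frac1s-\frac1{s'}-\xi\eps\Big)=\xi\eps ss'\big[(1-\xi)\eps+\eta(s)-\eta(s')\big]\ge0.
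\end{equation}
As $y$ is increasing, $\tilde z\le1/z$.

\emph{Step 2: a rational bound on $c$.} For $b>0$, we have the classical bound
\[
b-1-\log b\ge\frac{3(b-1)^2}{2(2b+1)}.
\]
Indeed, the difference vanishes at $b=1$ and has derivative $(b-1)^3/(b(2b+1)^2)$. Take $b=\mathrm e^\ell$ and let $\sigma:=(2+3\eps)/(3+3\eps)\in(0,1)$. For every $z>0$, this yields
\[
\eps(1+\eps z^2)(\mathrm e^\ell-1-\ell)\ge(1-\eps)\cdot\frac{4\eps}{1-\eps^2}\cdot\frac{(z^2-1)^2}{8(\sigma z^2+1-\sigma)}.
\]
The assumption $\alpha\le2+\sqrt5$ is equivalent to $4\eps\ge1-\eps^2$. So \eqref{eq:Lambda} gives $\Lambda/Z\ge\mu d_0+(1-\mu)d_1$, where
\[
\mu:=\frac{(1-\xi)(1+\eps)}Z\in[0,1],\qquad d_0(z):=\frac{1+\eps z^2}{1+\eps},\qquad d_1(z):=1+\frac{(z^2-1)^2}{8(\sigma z^2+1-\sigma)}.
\]
Let $c_m(z):=z/d_m(z)$ for $m=0,1$. By convexity of the reciprocal, $Zc\le\mu c_0+(1-\mu)c_1$. Both $c_0$ and $c_1$ are increasing on $(0,1]$. By Step 1, it remains to prove that $c_m(z)+c_m(1/z)\le2$ for $m=0,1$.

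\emph{Step 3: the case $m=0$.} Let $\chi:=(z+1/z)/2\ge1$ and $\theta:=(1-\eps)/(1+\eps)$. Then
\[
c_0(z)+c_0(1/z)=\frac{2\chi}{\chi^2-\theta^2(\chi^2-1)}.
\]
This is at most $2$ if $\chi\ge\theta^2(\chi+1)$. That holds because $\alpha<5$ implies $\theta^2<4/9$.

\emph{Step 4: the case $m=1$.} Put $x:=z^2$ and
\[
A_1:=8(\sigma x+1-\sigma)+(x-1)^2,\qquad A_2:=8x\big(\sigma+(1-\sigma)x\big)+(x-1)^2.
\]
Then $xA_1+A_2=(x+1)(x^2+6x+1)$. By the Cauchy--Schwarz inequality,
\begin{align*}
z+\frac1z-c_1(z)-c_1(1/z)&=\frac{(x-1)^2}z\Big(\frac x{A_1}+\frac1{A_2}\Big)\ge\frac{(x-1)^2}z\cdot\frac{x+1}{x^2+6x+1}\\
&\ge\frac{(x-1)^2}{z(z+1)^2}=z+\frac1z-2.
\end{align*}
The last inequality uses $(x+1)(z+1)^2-(x^2+6x+1)=2z(z-1)^2\ge0$. The first claim follows.

\emph{Step 5: the second claim.} Let $\xi=1$ and $z=\mathrm e^t$ with $t\downarrow0$. Both $s$ and $s'$ equal $2t/(1+\eps)+O(t^2)$, and $\eta$ extends smoothly to $0$. So \eqref{eq:yy}, which holds for all $\alpha>1$, gives $y(z)y(1/z)=1+O(t^4)$. Thus $\tilde z=\mathrm e^{-t}+O(t^4)$. By \eqref{eq:Lambda}, $\Lambda(\mathrm e^{\pm t})/Z=1+2\eps t^2/(1-\eps^2)+O(t^3)$. Consequently,
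\[
Z\big[c(z)+c(\tilde z)\big]=2+\Big(1-\frac{4\eps}{1-\eps^2}\Big)t^2+O(t^3).
\]
For $\alpha>2+\sqrt5$, this exceeds $2$ for all small $t>0$. Integrating \eqref{eq:W2} twice from $r=1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}
\emph{Part (a).} By Lemma~\ref{lem:second}(i) and Theorem~\ref{thm:region}, $\Phi_{\xi g}$ meets $\xi g$. Since $\xi g\le u$, Lemma~\ref{lem:first} gives $\Gamma_j>0$.

\emph{Part (c).} Parts (i) and (iii) of Lemma~\ref{lem:second} show that $\rho\le\xi_0$ for every $\alpha>0$. Let $1<\alpha\le2+\sqrt5$. If $k\le4\alpha/(\alpha-1)$, then $\xi_0\le1$, and the choice $\xi=\xi_0$ gives $4/Z=k/\xi$. Lemma~\ref{lem:key} and \eqref{eq:equiv} then yield $\rho=\xi_0$. For larger $k$ we have $\rho=1$, since $\rho$ is nondecreasing in $k$. The case $\alpha=1$ follows by letting $\alpha\downarrow1$ in \eqref{eq:star}.

\emph{Part (b).} Suppose that such a test meets $\xi g$. Its error probabilities vanish, so the first statement of Theorem~\ref{thm:beyond}(c), proved independently below, gives $\xi g_j\le R_j$ on $\calD$. Letting $P_2\to P_1$ and using \eqref{eq:local}, we get $\xi\le1$. By Theorem~\ref{thm:region}, $\calC_k(\xi g)=\emptyset$. If $|\calX|\ge3$, then $\xi\le\rho$ by Lemma~\ref{lem:second}(ii). If $1\le\alpha\le2+\sqrt5$, the same follows from Lemma~\ref{lem:second}(iii) and part (c).

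\emph{Part (d).} For $\alpha\le1$, we have $\rho\le\xi_0<(1+\alpha)/2\le1$ for all $k$. The closed form follows from (c). The strict lower bound for $\alpha>2+\sqrt5$ follows from Lemma~\ref{lem:key} and \eqref{eq:kstar}.

For the remaining claims, let $\alpha>1$ and $\xi=1$. In \eqref{eq:omega2}, $\Lambda\ge1-\eps$ and $z\le\sqrt r/(1-\eps\bar\ell)$. Hence $\omega''(r)\le K_1/r$, where $K_1:=[(1-\eps)(1-\eps\bar\ell)]^{-1}$. Integration gives $\omega(r)\le K_1(r\log r-r+1)$, and so $W(r)\le K_1(r-1)\log r$. Since $\coth t\le1+1/t$ for $t>0$,
\begin{equation}\label{eq:K1}
\frac{W(r)}{(\sqrt r-1)^2}\le K_1|\log r|\coth\frac{|\log r|}4\le K_1\big(4+|\log r|\big).
\end{equation}
Next, $g(1,z^2)\le\alpha\log(1+\eps)+\bar\ell z^2$. Maximizing the resulting quadratic in \eqref{eq:omega} gives
\begin{equation}\label{eq:K0}
W(r)\le K_0(1+r),\qquad K_0:=\alpha\log(1+\eps)+\frac{\alpha\bar\ell}{\alpha-\bar\ell}=\log\alpha+1+o(1).
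\end{equation}
The ratio in \eqref{eq:kstar} is invariant under $r\mapsto1/r$, so it suffices to consider $r<1$. Using \eqref{eq:K0} for $r\le1/2$ and \eqref{eq:K1} for $r>1/2$ shows that $k^*<\infty$. For large $\alpha$, split instead at $r=\bar\ell^{-4}$. Since $K_1\to1$,
\[
k^*\le\max\big\{K_0\big(1+O(\bar\ell^{-2})\big),\,K_1(4+4\log\bar\ell)\big\}=K_0+o(1).
\]
Finally, \eqref{eq:star} for $f=g$ at $(p,q,p',q')=(1,0,0,z^2)$ reads $k\ge\alpha\log(1+\eps)+\bar\ell z^2-\alpha(z-1)^2$. Maximizing over $z$ gives $k^*\ge K_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:beyond}}\label{sec:pbeyond}
\subsubsection{Achievability}
We establish three properties of $C$.

First, $\calC_k(e)=\emptyset$ for every $e\le C$. By the definition of $k^*$, $\varphi(P,V)+\varphi(V,P)\le k^*h(P,V)\le k^*B(P,V)$. Choose $V=P_i'$ in $C(P_j,P_i)$ and $V=P_j$ in $C(P_i',P_j')$. This gives
\[
C(P_j,P_i)+C(P_i',P_j')\le\alpha B(P_i',P_i)+\alpha B(P_j,P_j')+kB(P_j,P_i'),
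\]
which rules out \eqref{eq:sum}.

Second, $C(P,Q)>g(P,Q)$ for $P\ne Q$. Let $V$ attain the minimum in \eqref{eq:C}. By definition, $\varphi(P,V)\ge g(P,Q)-\alpha h(Q,V)$. If $V\ne Q$, the claim follows from $B(V,Q)>h(V,Q)$. If $V=Q$, we use instead $\varphi(P,Q)>g(P,Q)$. This holds because $q\mapsto g(p,q)-\alpha h(q,v)$ has a nonzero derivative at $q=v$ whenever $p\ne v$ and $p,v>0$.

Third, for $k>k^*$,
\begin{equation}\label{eq:Clower}
C(P,Q)\ge\alpha B(P,Q)-\frac{2\alpha^2\big(\exp B(P,Q)-1\big)}{k-k^*}.
\end{equation}
To see this, write $B(P,Q)=-2\log\cos\vartheta$, where $\vartheta$ is the angle between the unit vectors $\sqrt P$ and $\sqrt Q$. Let $t$ be the angle between $\sqrt P$ and $\sqrt V$. The angle between $\sqrt V$ and $\sqrt Q$ is at least $\vartheta-t$. Convexity of $-2\log\cos$ gives $B(V,Q)\ge B(P,Q)-2t\tan\vartheta$. Also $B(P,V)\ge t^2$ and $\varphi\ge g\ge0$. Minimizing the resulting quadratic in $t$, and using $\tan^2\vartheta=\exp B(P,Q)-1$, proves \eqref{eq:Clower}.

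By the first property and Theorem~\ref{thm:region}, $\Phi_e$ meets $e$ in both (a) and (b). By the second property and \eqref{eq:order}, $e_j(\bP)>g_j(\bP)$. The claims about $\tau$ follow from Lemma~\ref{lem:first}. Under the condition in \eqref{eq:kcond}, \eqref{eq:Clower} gives $C(P_j,P_i)\ge R(P_j,P_i)$ for all $i\ne j$. Then $E_j\ge R_j$, and equality follows from (c).

\subsubsection{Converse}
The first statement of (c) follows by a change of measure, as in~\cite{hsu}. Fix $\bP$ and $i\ne j$. Obtain $\bP'$ by replacing $P_i$ with any $V$ for which $\bP'\in\calD$. Compare the laws of the stopped data under $(i,\bP')$ and under $(j,\bP)$. Wald's identity and data processing for the event that the test decides $\rmH_i$ give
\[
\big(1-\beta_i(\Phi|\bP')\big)\log\frac1{\beta_j(\Phi|\bP)}-\log2\le ND(V\|P_i)+\bbE_i'[\tau]D(V\|P_j),
\]
where $\bbE_i'$ is the expectation under $(i,\bP')$. Hence $E_j\le\alpha D(V\|P_i)+D(V\|P_j)$. The admissible $V$ are dense in $\calP(\calX)$, so $E_j\le R(P_j,P_i)$.

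For the second statement, a $k$-truncated test meeting $R$ would also meet $u$. By Theorem~\ref{thm:region} and Lemma~\ref{lem:second}(ii), $u$ would then satisfy \eqref{eq:star}. At $(p,q,p',q')=(0,z^2,1,1)$, this reads $\alpha z^2\le\alpha(z-1)^2+\alpha+k$, which is false for large $z$. \hfill$\square$

\section{Conclusion}
We characterized the error and excess-length exponents of two-phase $M$-ary classification and found the shortest second phase with which one test attains the GJS exponent for all distributions. A finite length suffices exactly when the training sequences are longer than the first-phase testing sequence by a factor $\alpha>1$. With three or more letters, no finite length suffices for the R\'enyi exponent.

Two questions remain. Outside $1\le\alpha\le2+\sqrt5$, we have no closed form for $\rho(\alpha,k)$ below the threshold, and the converse at $\rho(\alpha,k)$ uses three letters, so binary alphabets may permit a larger fraction. It would also be useful to have a closed form for the optimal excess-length exponent \eqref{eq:gamma} when $e=\xi g$.

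\end{document}
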